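# A Short Proof of the Residual Bound in Private Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal inference with the additive noise model can be made differentially private once one knows how far a single record can move its dependence scores. The main theorem of Kusner, Sun, Sridharan and Weinberger supplies this for the training set: replacing one of $n$ records moves every kernel ridge regression residual by at most $8/(n\lambda^{3/2})$, for $\lambda\le 1$. We prove it in two displayed lines, using only the normal equation. The proof covers every $\lambda>0$ and lowers the leading constant from $8$ to $\sqrt2$, which we show is optimal. We also give short proofs of the accompanying sensitivity and utility results.

## 1 Introduction

The additive noise model (ANM) [9] infers the causal direction between two variables from observations alone. Each variable is regressed on the other, and the preferred direction is the one whose residuals depend less on the input. When the observations describe people, publishing the outcome may disclose something about them.

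Kusner et al. [13] showed how to publish it with differential privacy [6]. The difficult case is the training set. A test record affects one residual, but a training record affects all of them, through a regression whose loss is not Lipschitz. Theorem 5 of [13] controls this effect, and all of their training set guarantees rest on it. We therefore take it as their main theorem.

We prove it, in a stronger form, as Theorem 5 below. The regression weights solve a linear equation $Aw=b$. One record changes $A$ by at most $1$ and $b$ by at most $2$, and subtracting the two equations gives the result. The proof uses no auxiliary lemma and can be read on its own.

To make the passage from data to private decision self-contained, we also prove the other sensitivity and utility theorems of [13]. We do not treat the two propose-test-release statements that they quote from earlier work, their Theorems 4(1) and 6.

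## 2 Related Work

The usual route to stability of regularized learning is through strong convexity [2, 3, 17]. As laid out by Wu et al. [18, Lemmas 12–13 and Theorem 14], it combines an exchange inequality for the objectives, a quadratic growth inequality, and a Lipschitz bound on the loss. For the squared loss, one must first confine the minimizers to a ball and compute a Lipschitz constant there. Acharya et al. [1] give a gradient version for ridge regression, using a norm bound, a gradient difference bound and strong convexity. Kusner et al. attribute their approach to [10, 17]. Their appendix was not available to us, so our comparison is with these accounts.

A second route writes the solution with an inverse operator. We recall the $n^{-1}\lambda^{-3/2}$ rate being obtained this way by De Vito, Caponnetto and Rosasco [4], from a difference of resolvents and a spectral estimate. This is the closest predecessor of our proof. Maciazek [14] uses rank-one updates for the related problem of Gaussian process posteriors.

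Our proof needs neither the convexity lemmas and Lipschitz estimate of the first route, nor the resolvent expansion and spectral estimate of the second. Those arguments are already fairly short, and ours is a streamlining rather than a new method. Its central identity is the textbook perturbation identity for linear systems [7], and it retains a one-line bound on $\|w\|$.

Among the supporting results, Kim and Schrab [11, Lemma 6] bound the sensitivity of the square root of HSIC. For nonnegative kernels their result gives a bound of the same size as our Theorem 3, which also allows negative kernel values. Theorem 6 is a version of Lemma 16 of Mooij et al. [15]. The law of a sum of Laplace variables is classical [12], as is the race between Poisson processes that we use to compute it [16].

## 3 Background

### 3.1 Inferring Causality

The data consist of a training set $\{(x_i,y_i)\}_{i=1}^n$ and a test set $\{(x_i',y_i')\}_{i=1}^m$, with $m\ge2$. We fit $\hat f$ on the training set, form the residuals $r_i'=y_i'-\hat f(x_i')$, and compute a dependence score $s_{X\to Y}=s(\mathbf x',\mathbf r')$. Exchanging the variables gives $s_{Y\to X}$, and the smaller score determines the direction. By symmetry, we state sensitivity bounds for $X\to Y$ only.

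All kernels are real, positive semidefinite, chosen independently of the data, and bounded above by $1$. Their feature vectors therefore have norm at most $1$. For the regression kernel this normalization is implicit in [13], and Section 6 shows that it cannot be omitted.

### 3.2 Dependence Scores

Write $H=I-\frac1m\mathbf 1\mathbf 1^\top$. Let $o^a,o^b$ be the rank vectors of $\mathbf a,\mathbf b\in\mathbb R^m$, with ties broken by index.

**Spearman's $\rho$** is
$$\Big|1-\frac{6\|o^a-o^b\|^2}{m(m^2-1)}\Big|=\frac{12\,|(o^a)^\top Ho^b|}{m(m^2-1)}.$$

**Kendall's $\tau$** is the absolute value of the average of $\operatorname{sign}\big((o^a_i-o^a_j)(o^b_i-o^b_j)\big)$ over pairs $i<j$.

**The HSIC score** [8] is $\operatorname{tr}(KHLH)/(m-1)^2$, where $K_{ij}=k(a_i,a_j)$ and $L_{ij}=l(b_i,b_j)$ for kernels $k,l$.

**The IQR score** is $\log\operatorname{IQR}(\mathbf a)+\log\operatorname{IQR}(\mathbf b)$, where IQR is the interquartile range.

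### 3.3 Differential Privacy

As in the theorems of [13], neighboring datasets have equal size and differ in one record. A tilde marks quantities computed after the replacement. The *global sensitivity* of a score is its largest change between neighbors. If this is at most $\Delta$, adding Laplace noise of scale $\Delta/\epsilon$ makes the score $(\epsilon,0)$-differentially private [6].

## 4 Test Set Privacy

Here $\hat f$ is fixed, so replacing a record changes only one pair $(x_h',r_h')$. Table 1 summarizes the bounds of this section and the next.

| Quantity | Record replaced | Bound in [13] | Bound here |
|---|---|---|---|
| Spearman's $\rho$ | test | $30/m$ | $24/m$ |
| Kendall's $\tau$ | test | $4/m$ | $4/m$ |
| HSIC | test | $(12m-11)/(m-1)^2$ | $8/(m-1)$ |
| **Each residual** | **training** | $8/(n\lambda^{3/2})$ | $\eta=(\sqrt2+4\sqrt\lambda)/(n\lambda^{3/2})$ |
| HSIC | training | $256L_l\sqrt m/(n\lambda^{3/2})$ | $8L_l\eta$ |

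*Table 1: Global sensitivity bounds. The training set bounds of [13] assume $\lambda\le1$, and $L_l$ is the Lipschitz constant of $l$.*

### 4.1 Rank Correlation Coefficients

**Theorem 1.** *The test set sensitivity is at most $24/m$ for Spearman's $\rho$ and at most $4/m$ for Kendall's $\tau$.*

*Proof.* If a record moves $d\le m-1$ places in an ordering, then $d$ others move one place. Each rank vector thus changes by at most $2(m-1)$ in $\ell_1$ norm. Every rank vector $o$ has $\|Ho\|_\infty=(m-1)/2$. Changing the two vectors in turn therefore moves $(o^a)^\top Ho^b$ by at most $2(m-1)^2$, which gives the first bound.

For the second we count as in [13]: at most $m-1$ of the $\binom m2$ signs change, each by $2$. ∎

A sensitivity bound fixes the scale of the noise. The next result gives the probability that the decision survives it.

**Theorem 2.** *Let $\gamma=s_{Y\to X}-s_{X\to Y}>0$, and add independent Laplace noise of scale $\sigma$ to each score. Their order is preserved with probability*
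$$1-\frac{\gamma+2\sigma}{4\sigma}e^{-\gamma/\sigma}.$$

The proof is in the appendix.

### 4.2 HSIC Score

Let $u_i$ and $v_i$ be the feature vectors of $x_i'$ under $k$ and of $r_i'$ under $l$, and let $\bar u$ be the mean of the $u_i$. Since $\sum_i\|u_i-\bar u\|^2\le\sum_i\|u_i\|^2\le m$, Cauchy–Schwarz gives
$$\sum_i\|u_i-\bar u\|\le m.\tag{1}$$

**Theorem 3.** *The test set sensitivity of the HSIC score is at most $8/(m-1)$.*

*Proof.* We have $\operatorname{tr}(KHLH)=\|C\|^2$ in the Hilbert tensor product, where
$$C=\sum_{i,j}H_{ij}\,u_i\otimes v_j=\sum_i(u_i-\bar u)\otimes v_i=\frac1m\sum_{i<j}(u_i-u_j)\otimes(v_i-v_j).$$
Fix unit vectors $p,q$, and set $a_i=\langle p,u_i\rangle$ and $b_i=\langle q,v_i\rangle$. Then
$$\langle C-\tilde C,p\otimes q\rangle=\frac1m\sum_{j\ne h}\Big[(a_h-a_j)(b_h-b_j)-(\tilde a_h-a_j)(\tilde b_h-b_j)\Big].$$
Each bracket is the difference between the signed areas of two rectangles in $[-1,1]^2$ with common corner $(a_j,b_j)$. If the signs are opposite, the rectangles have disjoint interiors and total area at most $4$. Otherwise the difference is no larger than the larger area. In both cases the bracket has absolute value at most $4$.

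By homogeneity, $|\langle C-\tilde C,p\otimes q\rangle|\le\frac{4(m-1)}m\|p\|\|q\|$ for all $p,q$. With (1), this gives
$$\|C\|^2-\|\tilde C\|^2\le2\langle C-\tilde C,C\rangle=2\sum_i\langle C-\tilde C,(u_i-\bar u)\otimes v_i\rangle\le8(m-1).$$
The same holds with the datasets exchanged. Divide by $(m-1)^2$. ∎

This implies both the bound $(16m-8)/(m-1)^2$ of [13, Theorem 3] and its refinement in Table 1.

### 4.3 IQR Score

The two IQR scores involve four log-IQRs. In [13] these are released by the method of Dwork and Lei [5], which first runs a private test and then adds fresh Laplace noise of scale $\sigma=1/\epsilon$.

**Theorem 4.** *Suppose the IQR scores have margin $\gamma=s_{Y\to X}-s_{X\to Y}>0$. Given that all four values are released, the order of the scores is preserved with probability*
$$1-\frac{48\sigma^3+33\sigma^2\gamma+9\sigma\gamma^2+\gamma^3}{96\sigma^3}e^{-\gamma/\sigma}.$$

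The appendix proves this together with Theorem 2.

## 5 Training Set Privacy

The training set enters only through the regression function $\hat f(x)=w^\top\phi(x)$. Here $\phi$ maps into a possibly infinite-dimensional Hilbert space $\mathcal H$, and
$$w=\operatorname*{argmin}_{v\in\mathcal H}\ \frac\lambda2\|v\|^2+\frac1n\sum_{i=1}^n\big(v^\top\phi(x_i)-y_i\big)^2.\tag{2}$$
We write $v^\top z$ for the inner product and $zz^\top$ for the operator $v\mapsto(z^\top v)z$.

**Theorem 5 (main theorem).** *Let $\lambda>0$, let $\|\phi(x)\|\le1$ for all $x$, and let all training labels lie in $[-1,1]$. If one training record is replaced, then every test residual satisfies*
$$|r_i'-\tilde r_i'|\le\|w-\tilde w\|\le\eta:=\frac{\sqrt2+4\sqrt\lambda}{n\lambda^{3/2}}.$$
*In particular, $|r_i'-\tilde r_i'|\le 8/(n\lambda^{3/2})$ when $\lambda\le1$.*

*Proof.* Put $\mu=n\lambda/2$ and $\phi_j=\phi(x_j)$. Setting the gradient in (2) to zero gives $Aw=b$, where $A=\mu I+\sum_j\phi_j\phi_j^\top$ and $b=\sum_jy_j\phi_j$. Take the inner product of this equation with $w$. Since $t(y-t)\le y^2/4$,
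$$\mu\|w\|^2=\sum_j(w^\top\phi_j)(y_j-w^\top\phi_j)\le n/4,\qquad\text{so}\qquad\|w\|\le1/\sqrt{2\lambda}.$$
Replacing record $h$ changes $b$ by at most $2$ in norm. It changes $A$ by $\tilde\phi_h\tilde\phi_h^\top-\phi_h\phi_h^\top$, which lies between $-I$ and $I$ and so has norm at most $1$. Since $\tilde A\succeq\mu I$ and $\tilde A\tilde w=\tilde b$,
$$\mu\|w-\tilde w\|\le\|\tilde A(w-\tilde w)\|=\|(\tilde A-A)w+b-\tilde b\|\le1/\sqrt{2\lambda}+2=\mu\eta.$$
Finally, $|r_i'-\tilde r_i'|=|(w-\tilde w)^\top\phi(x_i')|\le\|w-\tilde w\|$. ∎

When $|x|\le1$, as assumed in [13], the theorem applies equally to the regression of $X$ on $Y$.

### 5.1 HSIC Score

The residual bound passes directly to the score.

**Theorem 6.** *In the setting of Theorem 5, suppose $l$ is $L_l$-Lipschitz in each argument. Then the training set sensitivity of the HSIC score is at most $8L_l\eta$.*

*Proof.* The matrix $K$ is unchanged, and each entry of $L$ moves by at most $2L_l\eta$. The entries of $HKH$ are $\langle u_i-\bar u,u_j-\bar u\rangle$, so by (1) their absolute values sum to at most $m^2$. Therefore
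$$\frac{\big|\operatorname{tr}\big(HKH(L-\tilde L)\big)\big|}{(m-1)^2}\le\frac{2L_l\eta\,m^2}{(m-1)^2}\le8L_l\eta.\qquad∎$$

For $\lambda\le1$ this implies Theorem 7 of [13], without its factor $\sqrt m$. The Laplace mechanism now gives training set privacy, and Theorem 2 gives the probability that the decision is preserved.

## 6 Results

Kusner et al. describe their residual bound as the tightest known to them. An example in the plane shows that the leading term of Theorem 5 cannot be improved without further assumptions on the kernel or the data.

**Theorem 7.** *There is a feature map with $\|\phi\|\le1$ such that, for all $n\ge2$ and $0<\lambda\le1$, replacing one training record can move a residual by*
$$\frac{\sqrt2}{n\lambda^{3/2}}\cdot\frac{\sqrt{1-1/n}}{1+3/(2n\lambda)}.$$
*The ratio of this quantity to $\eta$ tends to $1$ as $\lambda\to0$ and $n\lambda\to\infty$.*

*Proof.* Choose a map $\phi$ from $[-1,1]$ into the closed unit disc whose range contains the segment $[0,1]\times\{0\}$ and the points $(0,1)$ and $(1,\pm1)/\sqrt2$. Let $\mu=n\lambda/2$, so that $\mu\le n-1$.

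Give $n-1$ records the feature $\big(\sqrt{\mu/(n-1)},0\big)$ and the label $1$. Give the last record the label $0$ and the feature $(1,\pm1)/\sqrt2$, with one sign for each dataset. The normal equations are
$$\begin{pmatrix}2\mu+\frac12&\pm\frac12\\ \pm\frac12&\mu+\frac12\end{pmatrix}w=\begin{pmatrix}\sqrt{\mu(n-1)}\\0\end{pmatrix},\qquad\text{so}\qquad w_2=\mp\frac{\sqrt{\mu(n-1)}}{4\mu^2+3\mu}.$$
At a test point with feature $(0,1)$, the two residuals differ by $2|w_2|$, which is the stated quantity. ∎

Changing the test feature to $(0,M)$ multiplies this difference by $M$. Thus no bound in terms of $n$ and $\lambda$ alone is possible without normalizing the regression kernel.

## 7 Conclusion

The residual bound behind private ANM inference follows from two uses of the normal equation: pair it with its solution, and subtract it from its neighbor. The resulting leading constant is optimal over all normalized kernels. Particular kernels may admit smaller bounds, and we do not claim optimal constants for the dependence scores.

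## Appendix: Proof of Theorems 2 and 4

Put $t=\gamma/\sigma$. By symmetry of the noise, the probability of reversing the scores is the probability that a sum of $q$ independent standard Laplace variables exceeds $t$. Here $q=2$ for Theorem 2 and $q=4$ for Theorem 4. In the latter case, conditioning on release does not affect the fresh noise.

A standard Laplace variable is the difference of two independent unit exponentials. The sum therefore has the law of $G-G'$, where $G$ and $G'$ are the $q$th arrival times of two independent unit-rate Poisson processes. We have $G>G'+t$ exactly when the first process has fewer than $q$ arrivals by time $G'+t$.

Let $N$ count its arrivals by time $G'$. Arrivals of the merged process belong to either process according to independent fair coin tosses, so
$$\Pr(N=i)=\binom{q-1+i}{i}2^{-q-i}.$$
The number of further arrivals of the first process in $(G',G'+t]$ is Poisson with mean $t$ and is independent of $N$. Hence
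$$\Pr(G-G'>t)=e^{-t}\sum_{j=0}^{q-1}\frac{t^j}{j!}\Pr(N\le q-1-j).$$

For $q=2$, the probabilities in this sum are $\frac12,\frac14$, giving $e^{-t}(2+t)/4$. For $q=4$, they are $\frac12,\frac{11}{32},\frac3{16},\frac1{16}$, giving $e^{-t}(48+33t+9t^2+t^3)/96$. Taking complements proves both theorems. ∎
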